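\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bL}{\mathbf L}
\newcommand{\tL}{\widetilde{\mathbf L}}
\newcommand{\hL}{\widehat{\mathbf L}}
\newcommand{\DL}{\Delta\mathbf L}
\newcommand{\bx}{\mathbf x}
\newcommand{\ba}{\mathbf a}
\newcommand{\D}{\mathbb D}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Ep}{\mathcal E_p}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\diag}{diag}

\title{Optimal Expected Stability of Graph Convolutional Neural Networks\\
for every profile of edge perturbation probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
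We determine, up to absolute constants, the largest expected change in the output of a Graph Convolutional Neural Network (GCN) with a Lipschitz filter when edges are inserted or deleted independently. The answer holds for every set of perturbable edges and every choice of their probabilities. It is a closed formula in the singular values of the mean perturbation and the variances of the node degrees. The upper bound is not an approximation, needs no eigengap, and does not depend on the size of the surrounding graph. The matching lower bound holds on connected, simple, unweighted graphs. We also give the exact order of the mean square change, a bound for arbitrarily dependent perturbations, a tail inequality, and a multilayer extension.
\end{abstract}

\section{Introduction}
Data from communication, social and biological systems often live on the nodes of a graph, and Graph Neural Networks are a standard way to learn from them. Among these models, Graph Convolutional Neural Networks (GCNs) alternate graph filters with pointwise nonlinearities. The graph met at inference time is seldom the nominal one, since links fail and spurious links appear. A stability bound says how far the output can move as a result. Links are not equally reliable, so the bound should also say how the movement depends on which edges are at risk and with what probability. This paper finds the best such dependence for Lipschitz filters of the graph Laplacian.

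\medskip\noindent\textbf{Related works.}
The work in \cite{gama} gave first-order stability bounds for GCNs, with a factor that can grow as $\sqrt N$ on graphs with $N$ nodes. In \cite{kenlay}, the stability of linear filters is related to the structure of the perturbation. The work in \cite{gao} bounds the mean square error to first order in the link loss probability, when the graph is redrawn at every shift. In \cite{wang}, the authors pass through the expected norm of the error in the shift operator, while \cite{zhang} fixes the perturbation and averages over the input. Our starting point is the work of Testa, Battiloro, Sardellitti and Barbarossa \cite{testa}. Using first-order approximations of the Laplacian eigenpairs, they bound the expected output distance by a sum over the perturbable edges, weighted by their probabilities and containing a factor $N$.

Stronger deterministic bounds are available in operator theory. The change of a Lipschitz function of a symmetric matrix is controlled by the Frobenius norm of the perturbation \cite{bs} and by its Matsaev norm \cite{np}. For general matrices a logarithmic loss relative to the spectral norm cannot be avoided \cite{kato,davies}. These bounds can be averaged over a random perturbation, but that allows the input to be chosen after the perturbation is seen, which can cost a polynomial factor.

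\medskip\noindent\textbf{Contribution.}
Our main result, Theorem~\ref{th:main}, replaces the expected bound of \cite{testa} by a two-sided estimate for independent perturbations. It is sharp for each probability profile separately. The formula has three terms, due to the mean perturbation, to rare changes at the most exposed nodes, and to accumulated fluctuations at the other nodes. For example, suppose that $n$ nodes each have $\delta$ edges at risk of deletion with probability $p\le1/2$, and put $\mu=p\delta$. The worst expected distance then has exact order
\[
\big(\mu+\min\{\mu\sqrt n,\sqrt\mu\}\big)\log n ,
\]
whereas the bound of \cite{testa} is at least $\mu n$. For $\delta=1$ and $p=1/n$, the averaged bounds of \cite{bs,np} are also too large, by a factor of order $\sqrt n/\log n$.

The upper bound comes from splitting the output error node by node and applying the estimate of \cite{np} to many perturbed graphs at once. The lower bound comes from a construction that embeds any prescribed set of perturbable edges in an extremal unweighted graph. We also treat dependent perturbations and several layers, the latter being left for future work in \cite{testa}.

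\section{Perturbation Analysis of Graph Laplacian}
Let $\mathcal G$ be a simple undirected graph with $N$ nodes and Laplacian $\bL$. A \emph{pattern} is a set $\Ep$ of node pairs with signs: $\phi_m=1$ for a pair that may be inserted, and $\phi_m=-1$ for an edge that may be deleted. The nodes touched by $\Ep$ are labelled $1,\dots,n$. We call $\mathcal G$ a \emph{host} of the pattern if it contains these nodes, all the pairs with $\phi_m=-1$, and none of those with $\phi_m=1$. For $m=\{i,j\}$ put $\ba_m=e_i-e_j$. Then
\begin{equation}\label{eq:pert}
\tL=\bL+\DL,\qquad \DL=\sum_{m\in\Ep}\xi_m\phi_m\ba_m\ba_m^T,
\end{equation}
where $\xi_m\in\{0,1\}$ records whether $m$ is perturbed. We identify $\DL$ with its leading $n\times n$ block when convenient.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $s_1\ge s_2\ge\cdots$ for singular values. The Matsaev norm and the harmonic numbers are
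\[
\cM(X)=\sum_j\frac{s_j(X)}{j},\qquad \ell_j=1+\frac12+\dots+\frac1j .
\]
The symbol $\asymp$ means equality up to absolute constant factors.

In place of eigenpair approximations we use an exact identity from \cite{bs}. Given $h:\R\to\R$, let $\kappa(s,t)=(h(s)-h(t))/(s-t)$ for $s\ne t$, and $\kappa(s,s)=0$. For symmetric matrices $A=\sum_i\lambda_iu_iu_i^T$ and $A'=\sum_j\lambda'_ju'_j{u'_j}^T$, possibly of different sizes, define
\[
\Gamma_{A',A}(X)=\sum_{j,i}\kappa(\lambda'_j,\lambda_i)\,({u'_j}^TXu_i)\,u'_ju_i^T .
\]
When the sizes agree, ${u'_j}^T(A'-A)u_i=(\lambda'_j-\lambda_i){u'_j}^Tu_i$, and so
\begin{equation}\label{eq:bs}
h(A')-h(A)=\Gamma_{A',A}(A'-A).
\end{equation}

\begin{lemma}[\cite{bs}; {\cite[Th.~2.3]{np}}]\label{lem:np}
If $h$ is $1$-Lipschitz, then $\|\Gamma_{A',A}(X)\|\le\min\{\|X\|_F,\,16\,\cM(X)\}$.
\end{lemma}
The constant is not specified in \cite{np}. Section~\ref{s:tools} follows their argument to obtain the value $16$.

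\section{Graph Convolutional Neural Networks}
A GCN layer with frequency response $h$ and pointwise nonlinearity $\sigma$ maps a signal $\bx\in\R^N$ to
\begin{equation}\label{eq:gcn}
\mathbf y=\sigma\big(\mathbf H(\bL)\bx\big),\qquad \mathbf H(\bL)=h(\bL).
\end{equation}
Our upper bounds allow every Lipschitz $h$. Our lower bounds use entire functions, so they hold within the class of filters $\sum_{j\ge0}h_j\bL^j$ considered in \cite{testa}.

\section{Stability Bound}
As in \cite{testa}, stability is measured by
\[
\D=\D_{\mathbf H}(\bL,\tL;\bx)=\big\|\sigma(\mathbf H(\bL)\bx)-\sigma(\mathbf H(\tL)\bx)\big\|,\qquad\|\bx\|=1,
\]
under the following assumptions.
\begin{itemize}
\item[\textbf{H1.}] \textbf{(Lipschitz filters)} $|h(b)-h(a)|\le C_L|b-a|$ for all $a,b\in\R$.
\item[\textbf{H2.}] \textbf{(Lipschitz nonlinearity)} $|\sigma(b)-\sigma(a)|\le C_\sigma|b-a|$ for all $a,b\in\R$.
\end{itemize}
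We put $C=C_LC_\sigma>0$. The third assumption of \cite{testa}, that few edges are perturbed, is not needed. We begin with a fixed perturbation.

\begin{theorem}\label{th:det}
Fix any perturbation $\DL$ as in \eqref{eq:pert}. Under \textbf{H1} and \textbf{H2},
\begin{equation}\label{eq:det}
\D\le C\min\{\|\DL\|_F,\,16\,\cM(\DL)\}.
\end{equation}
Conversely, the supremum of $\D/C$ over hosts, GCNs and unit inputs is at least $\cM(\DL)/(4\pi)$.
\end{theorem}
\begin{proof}
The upper bound follows from \textbf{H2}, \eqref{eq:bs} and Lemma~\ref{lem:np}. The lower bound is proved in Section~\ref{s:lower} of the supplementary material.
\end{proof}

\noindent\textbf{Remarks.} Inequality \eqref{eq:det} is a direct consequence of \cite{bs,np}. What Theorem~\ref{th:det} adds is that it is sharp for each individual set of insertions and deletions, even on unweighted graphs.

\section{Expected Stability Bound under Random Graph Perturbations}
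Now let $\xi_m=1$ with probability $p_m$. With $u_i$ the eigenvectors of $\bL$ and $b_{im}=(u_i^T\ba_m)^2$, the bound in \cite[Th.~2]{testa} is
\begin{equation}\label{eq:old}
C\sum_{m\in\Ep}p_m\Big(\|\diag(b_{1m},\dots,b_{Nm})\|+N\Big(\sum_{i\ne j}b_{im}b_{jm}\Big)^{1/2}\Big).
\end{equation}
Since $\sum_ib_{im}=2$, the inner sum is at least $(2-\max_ib_{im})^2$. Hence \eqref{eq:old} is at least $2C\sum_mp_m$ on every graph.

For a given pattern and a given law of $\xi$, define
\[
S_q=\sup\frac{(\E\,\D^q)^{1/q}}{C},\qquad q=1,2 .
\]
The supremum is over all hosts, all GCNs satisfying \textbf{H1} and \textbf{H2}, and all deterministic unit inputs. Thus $CS_1$ is the best expected bound that holds for all of them.

For a nonnegative vector $u$, sorted so that $u_1\ge u_2\ge\cdots$, put
\[
\cT(u)=\sum_j\frac1j\Big(\sum_{i\ge j}u_i^2\Big)^{1/2},\qquad
\cV(u)=\Big(\sum_i\frac{\ell_i}{i}\,u_i\Big)^{1/2}.
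\]
Both are nondecreasing in each entry, and both are zero for the empty vector. The first is a form of the functional in Tandori's criterion for orthogonal series \cite{tandori}. Let
\[
w_m=p_m(1-p_m),\qquad v_i=\sum_{m\ni i}w_m ,
\]
and label the nodes so that $v_1\ge\dots\ge v_n$. For independent perturbations, $v_i$ is the variance of the degree of node $i$. Let $k$ be the largest integer in $\{0,\dots,n\}$ with $v_1+\dots+v_k\le1$, and define
\begin{equation}\label{eq:B}
B=\underbrace{\cM(\E\DL)}_{B_1}+\underbrace{\cT(v_1,\dots,v_k)}_{B_2}+\underbrace{\cV(v_{k+1},\dots,v_n)}_{B_3}.
\end{equation}

\begin{theorem}\label{th:main}
Let the $\xi_m$ be independent. For every pattern and all probabilities $p_m\in[0,1]$,
\begin{equation}\label{eq:main}
\frac{B}{3300}\le S_1\le16B_1+94B_2+113B_3 .
\end{equation}
In particular $\E\,\D\le113\,CB$ under \textbf{H1} and \textbf{H2}, and $S_1\asymp B$. For the root mean square distance,
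\begin{equation}\label{eq:rms}
\max\Big\{\frac{B_1}{4\pi},\frac{\cV(v)}{144}\Big\}\le S_2\le16B_1+46\,\cV(v).
\end{equation}
\end{theorem}
\begin{proof}
See Sections~\ref{s:upper} and~\ref{s:lower} of the supplementary material.
\end{proof}

\noindent\textbf{Remarks.} Computing $B$ requires no eigenpair of $\bL$ or $\tL$. The lower bounds use $\sigma(t)=t$. They also hold for ReLU with half the constant, because $t=\mathrm{ReLU}(t)-\mathrm{ReLU}(-t)$ and one may use either $\bx$ or $-\bx$. The extremal hosts stay connected under every perturbation and have arbitrarily many edges, so they satisfy the small perturbation assumption of \cite{testa}. They have large degrees, and a bound that uses more information, such as the maximum degree or the filter order, can be smaller on particular instances.

\medskip
The statement in \cite{testa} involves only the marginal probabilities. The next bound needs nothing more, and is never larger than \eqref{eq:old}.

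\begin{theorem}\label{th:dep}
Let the $\xi_m$ have any joint law, and let $d_i=\sum_{m\ni i}p_m$. Under \textbf{H1} and \textbf{H2},
\[
\E\,\D\le C\min\Big\{2\sum_{m\in\Ep}p_m,\ 46\,\cT(d)\Big\}.
\]
\end{theorem}
\begin{proof}
See Section~\ref{s:upper}.
\end{proof}

We next control deviations above the expected bound.

\begin{theorem}\label{th:tail}
Let the $\xi_m$ be independent and let $\nu=2048\,\cV(v)^2>0$. Under \textbf{H1} and \textbf{H2}, for all $t>0$,
\[
P\{\D>C(113B+t)\}\le P\{\D>\E\,\D+Ct\}\le\exp\Big\{-\frac t4\ln\Big(1+\frac t\nu\Big)\Big\}.
\]
\end{theorem}
\begin{proof}
See Section~\ref{s:upper}.
\end{proof}

\begin{corollary}
Consider $K$ layers $\bx_l=\sigma(h^{(l)}(\bL)\bx_{l-1})$ with $\|\bx_0\|=1$. Suppose that each $h^{(l)}$ satisfies \textbf{H1} and $|h^{(l)}|\le1$, that $C_\sigma=1$, and that $\sigma(0)=0$. Let $\widetilde\bx_K$ be the output on $\tL$. For independent perturbations,
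\[
\E\|\widetilde\bx_K-\bx_K\|\le113\,KC_LB .
\]
For every $K$ and every profile, the supremum of $\E\|\widetilde\bx_K-\bx_K\|/C_L$ over hosts, inputs and such networks (with any $C_L>0$) is at least $KB/3300$.
\end{corollary}
\begin{proof}
We have $\|\widetilde\bx_l-\bx_l\|\le\|\widetilde\bx_{l-1}-\bx_{l-1}\|+\|(h^{(l)}(\tL)-h^{(l)}(\bL))\bx_{l-1}\|$. Each $\bx_{l-1}$ is deterministic with norm at most $1$, so Theorem~\ref{th:main} applies to each increment. For the converse, take $\sigma(t)=t$ and $h^{(l)}=1+\varepsilon(h-\sup h)$, where $h$ is one of the bounded $1$-Lipschitz filters that give the lower bound in \eqref{eq:main} (Lemma~\ref{lem:host}). Then $C_L=\varepsilon$ and $(\widetilde\bx_K-\bx_K)/\varepsilon\to K(h(\tL)-h(\bL))\bx_0$ as $\varepsilon\to0$.
\end{proof}

\section{Analytical Examples}
We evaluate the bounds in closed form for patterns of deletions, with $C=1$.

\subsection{Deterministic stability bound}
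Suppose that node $i$ loses $d_i$ edges, with $d_1\ge d_2\ge\cdots$. The eigenvalues of $-\DL$ majorize its diagonal, and $0\preceq-\DL\preceq2\diag(d)$. Hence
\begin{equation}\label{eq:deg}
\sum_i\frac{d_i}{i}\le\cM(\DL)\le2\sum_i\frac{d_i}{i}.
\end{equation}
Deleting $r$ edges at one node therefore has worst effect of order $r$. Deleting $r$ disjoint edges has worst effect of order $\log(1+r)$. The deterministic bound of \cite{testa} is at least $2r$ in both cases.

\subsection{Expected stability bound}
Let the pattern be $\delta$-regular on $n$ nodes, with independent deletions of probability $p\le1/2$, and put $\mu=p\delta$. The argument for \eqref{eq:deg} gives $B_1\asymp\mu\log n$. All $v_i$ equal $v_1\in[\mu/2,\mu]$. If $nv_1\le1$, then $B_2\asymp\mu\sqrt n\log n$ and $B_3=0$. Otherwise $B_2+B_3\asymp\sqrt\mu\,(\ell_k+\ell_{n-k})$, with $\ell_0=0$. Thus
\[
S_1\asymp\big(\mu+\min\{\mu\sqrt n,\sqrt\mu\}\big)\log n,\qquad S_2\asymp(\mu+\sqrt\mu)\log n .
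\]
For $\delta=1$ and $p=1/n$ this gives $S_1\asymp n^{-1/2}\log n$. In contrast, \eqref{eq:old} and the averages of $\|\DL\|$, $\|\DL\|_F$ and $\cM(\DL)$ are all bounded below by a positive constant.

\subsection{Stability under dependent perturbations}
Let the pattern be the complete graph on $n\ge4$ nodes, and delete all pattern edges at one uniformly chosen node. Then $p_m=2/n$, and Theorem~\ref{th:dep} gives $S_1=O(\sqrt n\log n)$. Lemma~\ref{lem:diag} with $u=(1,\dots,1)$ gives $S_1\ge\frac{n-1}{72n}\cT(u)\asymp\sqrt n\log n$. Independent deletions with the same marginals give $S_1\asymp\log n$. So Theorem~\ref{th:dep} is sharp here, and independence cannot be dropped from Theorem~\ref{th:main}.

\section{Conclusions}
For independent edge perturbations, the quantity $B$ in \eqref{eq:B} is the worst expected output distance of a GCN with Lipschitz filters, up to absolute constants, for every pattern and every probability profile. We have not optimized the constants. We have also not determined the worst case for each profile when the size or maximum degree of the host is prescribed, or when the perturbations are dependent.

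\appendix
\section*{Supplementary Material}
By scaling, we assume $C_L=C_\sigma=1$ throughout.

\section{Estimates for Lipschitz Filters}\label{s:tools}

\begin{proof}[Proof of Lemma~\ref{lem:np}]
For unit vectors $x,y$ we have $y^T\Gamma_{A',A}(X)x=\sum_{j,i}Z_{ji}\,{u'_j}^TXu_i$, where
\[
Z_{ji}=(y^Tu'_j)\,\kappa(\lambda'_j,\lambda_i)\,(u_i^Tx).
\]
Since $|\kappa|\le1$, we have $\|Z\|_F\le1$, which gives the Frobenius bound. By von Neumann's trace inequality, it remains to prove $s_r(Z)\le16/r$. This is clear for $r\le16$, so let $r>16$.

Let $\lambda(\cdot)$ be the nondecreasing step function on $[0,1]$ in which index $i$ occupies an interval of length $(u_i^Tx)^2$ with value $\lambda_i$. Define $\lambda'(\cdot)$ likewise from $y$. Then $Z$ has the same nonzero singular values as the kernel $\kappa(\lambda'(a),\lambda(b))$ on $[0,1]^2$. Cut $[0,1]$ into $q$ equal parts. The convex hulls of the values of $\lambda'$ on these parts are $q$ intervals $I$ with disjoint interiors. In the same way $\lambda$ gives $q$ intervals $J$.

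On a cell $(I,J)$ with $|I|\le|J|$, replace the first argument of $\kappa$ by the midpoint $c$ of $I$. On every other cell, replace the second argument by the midpoint of $J$. The new kernel has rank at most $2q$. The identity
\[
(c-t)\big(\kappa(c,t)-\kappa(s,t)\big)=h(c)-h(s)-(c-s)\kappa(s,t)
\]
bounds the error on a cell of the first kind by $\min\{2,|I|/\mathrm{dist}(c,J)\}$. The error is zero if $|I|=0$.

Fix $I$ with $|I|>0$. Among the $J$ with $|J|\ge|I|$, at most one has $c$ in its interior. The others, on each side of $c$, are at distances at least $0,|I|,2|I|,\dots$ from it. Their squared errors therefore sum to at most $3\cdot4+\pi^2/3<15.5$. Cells of the second kind are symmetric, so the squared Hilbert--Schmidt error is at most $31/q$. Hence $(r-2q)s_r(Z)^2\le31/q$. For $q$ an integer nearest to $r/4$ we have $q(r-2q)\ge(r^2-4)/8$. Thus $s_r(Z)^2\le248/(r^2-4)\le256/r^2$.
\end{proof}

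Call a nonnegative vector $z$ \emph{admissible} if $\sum_{i\in\mathcal I}z_i^2\le\ell_{|\mathcal I|}^2$ for every nonempty index set $\mathcal I$. Permutations and subvectors of admissible vectors are admissible. The nonincreasing vector $\zeta_i=\sqrt{\ell_i/i}$ is admissible.

\begin{lemma}[Splitting by nodes]\label{lem:split}
Let $A$ be symmetric, let $\|x\|=1$, and let $(\Delta_\omega)$ be a finite family of symmetric matrices. Put $y_{\omega,i}=\Gamma_{A+\Delta_\omega,A}(\Delta_\omega e_ie_i^T)x$. Then
\[
(h(A+\Delta_\omega)-h(A))x=\sum_iy_{\omega,i}.
\]
If $c_{\omega,i}\ge0$ and $\sum_\omega c_{\omega,i}\|\Delta_\omega e_i\|^2\le1$ for every $i$, then $z_i=\frac1{16}\big(\sum_\omega c_{\omega,i}\|y_{\omega,i}\|^2\big)^{1/2}$ is admissible.
\end{lemma}
\begin{proof}
The identity follows from \eqref{eq:bs} by linearity. Fix $\mathcal I$ and index blocks by the pairs $(\omega,i)$ with $i\in\mathcal I$. Let $A'$ be block diagonal with blocks $A+\Delta_\omega$, and let $X$ be the block column with blocks $\sqrt{c_{\omega,i}}\,\Delta_\omega e_ie_i^T$. Then $X^TX\preceq\sum_{i\in\mathcal I}e_ie_i^T$, so $\cM(X)\le\ell_{|\mathcal I|}$. The vector $\Gamma_{A',A}(X)x$ has blocks $\sqrt{c_{\omega,i}}\,y_{\omega,i}$. Apply Lemma~\ref{lem:np}.
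\end{proof}

\begin{lemma}\label{lem:seq}
If $z$ is admissible and $u\ge0$, then $\sum_iu_iz_i^2\le2\cV(u)^2$ and $\sum_iu_iz_i\le2\cT(u)$.
\end{lemma}
\begin{proof}
Sort $u$ and discard its zero entries. The first bound follows from Abel summation and $\ell_i^2-\ell_{i-1}^2\le2\ell_i/i$. Let $r_i=(\sum_{j\ge i}u_j^2)^{1/2}$. The first bound, applied to the nonincreasing weights $r_i/\ell_i$, gives $\sum_iz_i^2r_i/\ell_i\le2\cT(u)$. Also
\[
\sum_i\frac{u_i^2\ell_i}{r_i}\le2\sum_i(r_i-r_{i+1})\ell_i=2\cT(u).
\]
The Cauchy--Schwarz inequality gives the second bound.
\end{proof}

The next lemma shows that the bias carries no logarithm. Up to its constant, it can also be deduced from the operator Zygmund estimate of Aleksandrov and Peller \cite{ap}. We give a direct proof.

\begin{lemma}\label{lem:bias}
Let $X$ be a random symmetric matrix with finitely many values. Put $W=X-\E X$ and $\alpha=\|\E W^2\|^{1/2}$. Then $\|\E h(X)-h(\E X)\|\le4\alpha$.
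\end{lemma}
\begin{proof}
We may assume $\alpha>0$. Changing $h$ away from the spectra, we may also assume that it has compact support. For $y>0$ let $\psi_y(t)=2y^3/(\pi(t^2+y^2)^2)$ and $h_y=h*\psi_y$. Since $\int\psi_y=1$ and $\int|t|\psi_y=2y/\pi$, we have $\|h-h_y\|_\infty\le2y/\pi$. Also $h_y\to0$ uniformly as $y\to\infty$. Differentiation shows that $\partial_y\psi_y=-\frac y\pi\partial_t\,\mathrm{Im}(t-\ii y)^{-2}$, so
\begin{equation}\label{eq:dy}
\partial_yh_y(t)=-\frac y\pi\int h'(s)\,\mathrm{Im}(t-s-\ii y)^{-2}\,ds .
\end{equation}

Let $R=(X-s-\ii y)^{-1}$ and $R_0=(\E X-s-\ii y)^{-1}$. The resolvent identity gives $\E R-R_0=R_0\,\E[WRW]\,R_0$. Differentiating in $s$,
\[
\E R^2-R_0^2=R_0\big(R_0\E[WRW]+\E[WR^2W]+\E[WRW]R_0\big)R_0 .
\]
By Cauchy--Schwarz, $\|\E[WYW]\|\le\alpha^2\max\|Y\|$ for any random matrix $Y$. The middle factor therefore has norm at most $3\alpha^2/y^2$. For a real unit vector $x$ we have $\int\|R_0x\|^2ds=\pi/y$, and hence $\int|x^T(\E R^2-R_0^2)x|\,ds\le3\pi\alpha^2/y^3$. By \eqref{eq:dy},
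\[
\|\partial_y(\E h_y(X)-h_y(\E X))\|\le3\alpha^2/y^2 .
\]
Integrating from $y$ to $\infty$ gives $\|\E h(X)-h(\E X)\|\le4y/\pi+3\alpha^2/y$. Take $y=3\alpha/2$.
\end{proof}

\section{Upper Bounds}\label{s:upper}

\begin{proof}[Proof of Theorem~\ref{th:dep}]
The first bound follows from \eqref{eq:det} and $\|\DL\|_F\le2\sum_m\xi_m$. For the second, let $A$ be fixed and symmetric, and let a symmetric matrix $\Delta$ equal $\Delta_\omega$ with probability $\pi_\omega$. Put $b_i=\E\|\Delta e_i\|$. Apply Lemma~\ref{lem:split} with $c_{\omega,i}=\pi_\omega/(b_i\|\Delta_\omega e_i\|)$, taken to be $0$ when the denominator vanishes. Since $y_{\omega,i}=0$ whenever $\Delta_\omega e_i=0$, Cauchy--Schwarz gives
\[
\sum_\omega\pi_\omega\|y_{\omega,i}\|\le16z_i\Big(\sum_\omega\pi_\omega b_i\|\Delta_\omega e_i\|\Big)^{1/2}=16z_ib_i .
\]
So there is an admissible $z$ with
\begin{equation}\label{eq:L1}
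\E\|(h(A+\Delta)-h(A))\bx\|\le16\sum_iz_i\,\E\|\Delta e_i\| .
\end{equation}
For $\Delta=\DL$ we have $b_i\le\sqrt2d_i$. Lemma~\ref{lem:seq} bounds \eqref{eq:L1} by $32\sqrt2\,\cT(d)\le46\,\cT(d)$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{th:main}]
\emph{Mean square.} Let $F(\xi)=h(\tL)\bx$ and $\partial_mF=F|_{\xi_m=1}-F|_{\xi_m=0}$. Fix $\xi$. Apply Lemma~\ref{lem:split} with $A=\tL$ and with the matrices $\Delta_m=\pm\ba_m\ba_m^T$ that toggle $\xi_m$. Take $c_{m,i}=w_m/(2v_i)$ if $i\in m$ and $v_i>0$, and $c_{m,i}=0$ otherwise. Only the two endpoints of $m$ have $y_{m,i}\ne0$. So, for every $\xi$,
\begin{equation}\label{eq:grad}
\sum_mw_m\|\partial_mF\|^2\le2\sum_i\sum_{m\ni i}w_m\|y_{m,i}\|^2=1024\sum_iv_iz_i^2\le2048\,\cV(v)^2 .
\end{equation}
The Efron--Stein inequality, applied to each coordinate, gives $\E\|F-\E F\|^2\le\sum_mw_m\E\|\partial_mF\|^2$. Moreover,
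\[
\E(\tL-\E\tL)^2=2\sum_mw_m\ba_m\ba_m^T\preceq4v_1I .
\]
By Lemma~\ref{lem:bias}, $\|\E F-h(\E\tL)\bx\|\le8\sqrt{v_1}\le8\cV(v)$. Since $2048+64<46^2$,
\begin{equation}\label{eq:L2}
\big(\E\|(h(\tL)-h(\E\tL))\bx\|^2\big)^{1/2}\le46\,\cV(v).
\end{equation}
Lemma~\ref{lem:np} gives $\|h(\E\tL)-h(\bL)\|\le16B_1$. This proves the upper bound in \eqref{eq:rms}.

\emph{Mean.} Let $\mathcal H$ be the set of pairs with an endpoint in $\{1,\dots,k\}$, and let $u_i=\sum_{m\in\mathcal H,\,m\ni i}w_m$. Then $u_i=v_i$ for $i\le k$, and $u_i\le v_i$ for all $i$. Each pair in $\mathcal H$ has at most one endpoint larger than $k$, so $\sum_{i>k}u_i\le v_1+\dots+v_k\le1$. For every admissible $z$, Lemma~\ref{lem:seq} and Cauchy--Schwarz give
\[
\sum_iu_iz_i\le2B_2+\Big(\sum_{i>k}v_iz_i^2\Big)^{1/2}\le2B_2+\sqrt2B_3 .
\]
Also $\|u\|\le B_2+\sqrt{v_{k+1}}\le B_2+B_3$, where $v_{n+1}=0$.

Obtain $\hL$ from $\tL$ by fixing each $\xi_m$ with $m\in\mathcal H$ at a most likely value. Then $\tL-\hL$ is independent of $\hL$. Since $\min\{p_m,1-p_m\}\le2w_m$, we have $\E\|(\tL-\hL)e_i\|\le2\sqrt2u_i$. Conditioning on $\hL$ and using \eqref{eq:L1},
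\[
\E\|(h(\tL)-h(\hL))\bx\|\le64\sqrt2B_2+64B_3 .
\]
The degree variances of $\hL$ vanish for $i\le k$ and are at most $v_i$ for $i>k$. So \eqref{eq:L2}, applied to $\hL$, gives
\[
\E\|(h(\hL)-h(\E\hL))\bx\|\le46B_3 .
\]
Finally, by Lemma~\ref{lem:np},
\[
\|h(\E\hL)-h(\bL)\|\le\|\E\hL-\E\tL\|_F+16B_1\le2\sqrt2(B_2+B_3)+16B_1 .
\]
Adding these three estimates proves the upper bound in \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tail}]
The first inequality follows from Theorem~\ref{th:main}. For the second we use the entropy method, as in \cite{bl}. We have $|\partial_m\D|\le\|\partial_mF\|\le2$, and \eqref{eq:grad} gives $\sum_mw_m|\partial_m\D|^2\le\nu$ pointwise. Let $\theta>0$. By Jensen's inequality, the entropy of $e^{\theta\D}$ in the variable $\xi_m$ is at most its covariance with $\theta\D$ in that variable, which is $w_m\theta\,\partial_m\D\,\partial_me^{\theta\D}$. Also $|\partial_me^{\theta\D}|\le\theta|\partial_m\D|e^{2\theta}e^{\theta\D}$. Tensorization of entropy now gives
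\[
\frac{d}{d\theta}\Big(\frac1\theta\ln\E e^{\theta\D}\Big)=\frac{\mathrm{Ent}(e^{\theta\D})}{\theta^2\,\E e^{\theta\D}}\le\nu e^{2\theta}.
\]
Hence $\ln\E e^{\theta(\D-\E\D)}\le\theta\nu(e^{2\theta}-1)/2$. Apply Markov's inequality with $\theta=\frac12\ln(1+t/\nu)$.
\end{proof}

\section{Extremal Host Graphs}\label{s:host}
Let $P:L^2[0,1]\to\R^n$ be a linear contraction, let $t_1,\dots,t_n\in[0,1]$, and let $q_1,\dots,q_n$ be an orthonormal basis of $\R^n$. For an $n\times n$ matrix $\Delta$ define
\[
\Psi(\Delta)=\big(q_j^T\Delta\,P\one_{[0,t_j]}\big)_{j=1}^n .
\]

\begin{lemma}\label{lem:host}
For every pattern and every $\varepsilon>0$ there are a host, a bounded $1$-Lipschitz filter $h$ that extends to an entire function, and a unit input $\bx$ with the following property. For every $\xi\in\{0,1\}^{\Ep}$, the perturbed graph is connected and
\[
\|(h(\tL)-h(\bL))\bx\|\ge\tfrac14\|\Psi(\DL)\|-\varepsilon .
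\]
Consequently $S_q\ge\frac14(\E\|\Psi(\DL)\|^q)^{1/q}$ for $q=1,2$ and every law of $\xi$.
\end{lemma}
\begin{proof}
\emph{Step 1: a matrix model.} We use the classical idea that divided differences on a lacunary spectrum imitate triangular truncation; see \cite{davies}. The points $t_j$ cut $[0,1]$ into consecutive intervals $I_1,\dots,I_R$ of positive length. Let $[0,t_j]$ consist of the first $\tau_j$ of them. Put $c_l=\sqrt{|I_l|}$ and $b_l=P\one_{I_l}/c_l$. Then $\|c\|=1$, the matrix $P_0=[b_1,\dots,b_R]$ is a contraction, and $P\one_{[0,t_j]}=\sum_{l\le\tau_j}c_lb_l$. With $Q=[q_1,\dots,q_n]$ and $\rho>1$, define
\begin{gather*}
A_0=\diag(\rho^{2l})_{l\le R}\oplus\diag(-\rho^{2\tau_j+1})_{j\le n},\qquad A=A_0\oplus(-A_0)\oplus0_n,\\
G^T=\Big[\tfrac12P_0,\ \tfrac12Q,\ \tfrac12P_0,\ \tfrac12Q,\ \big(\tfrac12(I-P_0P_0^T)\big)^{1/2}\Big],\qquad x_0=(c,0,0,0,0).
\end{gather*}
Then $G^TG=I$ and $G^TAG=0$.

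For smooth $g$, the derivative $Dg(A)[X]$ multiplies each entry of $X$ by the corresponding divided difference of $g$. The $j$-th entry of the second block of $Dg(A)[G\Delta G^T]x_0$ is therefore
\[
\frac14\sum_l\frac{g(\rho^{2l})-g(-\rho^{2\tau_j+1})}{\rho^{2l}+\rho^{2\tau_j+1}}\;q_j^T\Delta b_l\,c_l .
\]
For the function $\min\{t,0\}$, the fraction tends to $1$ if $l\le\tau_j$, and to $0$ otherwise, as $\rho\to\infty$. Fix a large $\rho$. Take a compactly supported $1$-Lipschitz function equal to $\min\{t,0\}$ on the spectrum of $A$, and convolve it with a narrow Gaussian. This gives an entire, $1$-Lipschitz Schwartz function $g$ such that
\begin{equation}\label{eq:model}
\|Dg(A)[G\DL G^T]x_0\|\ge\tfrac14\|\Psi(\DL)\|-\varepsilon/2
\end{equation}
for each of the finitely many values of $\DL$.

Change the orthonormal basis so that $G$ is the inclusion of the first $n$ coordinates and
\[
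A=\begin{pmatrix}0&\beta\\ \beta^T&\diag(\theta_1,\dots,\theta_r)\end{pmatrix}.
\]
Replacing $(A,g)$ by $(\eta A,\eta g(\cdot/\eta))$ with $\eta>0$ does not change $Dg(A)$. We may thus assume $\sum_l|\beta_{il}|\le1/2$ for every $i$.

\emph{Step 2: the graph.} Let $M$ be a large integer. All limits and $O(\cdot)$ terms below refer to $M\to\infty$, with the data of Step~1 fixed. Start from the nodes $1,\dots,n$ and the pairs with $\phi_m=-1$, and add the following.
\begin{enumerate}
\item For each $l\le r$, add a complete bipartite graph whose sides $U_l^+$ and $U_l^-$ both have size $M_l=\lfloor M+\theta_l\sqrt M/2\rfloor$.
\item Join each $i\le n$ to $\lfloor\sqrt2M|\beta_{il}|\rfloor$ nodes of $U_l^-$ if $\beta_{il}>0$, and of $U_l^+$ otherwise.
\item Add one node adjacent to $1,\dots,n$ and to one node of each bipartite graph.
\item Attach new leaves to each $i\le n$ until its degree is $2M$.
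\end{enumerate}
These steps are possible for large $M$ because $\sum_l|\beta_{il}|\le1/2$. The result is a host that stays connected under every perturbation.

Write $\bL=L_0+L_1+L_2$. Here $L_0$ is the direct sum of $2MI_n$, the Laplacians of the bipartite graphs, and a zero block. The matrix $L_1$ is minus the adjacency matrix of the edges between $\{1,\dots,n\}$ and the other nodes, so $\|L_1\|\le2\sqrt{nM}$. The remainder $L_2$ is a diagonal matrix with bounded entries plus a bounded number of entries $-1$, so $\|L_2\|=O(1)$.

Let $f_l=(\one_{U_l^+}-\one_{U_l^-})/\sqrt{2M_l}$ and $J=[e_1,\dots,e_n,f_1,\dots,f_r]$. Complete $J$ to an orthogonal matrix $[J,J_\perp]$. The columns of $J$ are eigenvectors of $L_0$, with eigenvalues $2M$ and $2M_l$. All remaining eigenvalues of $L_0$ are $0$ or some $M_l$. Also $e_i^TL_1f_l/\sqrt M\to\beta_{il}$. Hence $Z=(\bL-2MI)/\sqrt M$ satisfies
\[
J^TZJ\to A,\qquad\|J_\perp^TZJ\|=O(1),\qquad J_\perp^TZJ_\perp\preceq(-\sqrt M+O(1))I .
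\]
Put $J'=J-J_\perp(J_\perp^TZJ_\perp)^{-1}J_\perp^TZJ$. Then $\|J'-J\|\to0$, $J_\perp^TZJ'=0$ and $J^TZJ'\to A$. Therefore $\|ZJ'-J'A\|\to0$. Duhamel's formula gives $\|e^{\ii sZ}J'-J'e^{\ii sA}\|\le|s|\,\|ZJ'-J'A\|$, so
\begin{equation}\label{eq:inter}
\|e^{\ii sZ}J-Je^{\ii sA}\|\to0\qquad\text{for every }s\in\R .
\end{equation}
The same holds for $\widetilde Z=Z+\DL/\sqrt M$, since $\|\widetilde Z-Z\|\to0$.

\emph{Step 3: the filter.} Take $h(\lambda)=\sqrt M\,g((\lambda-2M)/\sqrt M)$ and $\bx=Jx_0$. Writing $g(t)=\int\hat g(s)e^{\ii st}ds$, we have
\[
(h(\tL)-h(\bL))\bx=\ii\int\hat g(s)\int_0^se^{\ii(s-a)\widetilde Z}\,\DL\,e^{\ii aZ}Jx_0\,da\,ds .
\]
The $N\times N$ perturbation equals $J\Delta_0J^T$, where $\Delta_0=G\DL G^T$. By \eqref{eq:inter} and dominated convergence, the right side differs by $o(1)$ in norm from
\[
J\,\ii\int\hat g(s)\int_0^se^{\ii(s-a)A}\Delta_0e^{\ii aA}x_0\,da\,ds=J\,Dg(A)[\Delta_0]x_0 .
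\]
Since $J$ is an isometry, \eqref{eq:model} proves the claim for large $M$.
\end{proof}

\section{Lower Bounds}\label{s:lower}

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:det}]
We prove more generally that, for every law of $\xi$,
\begin{equation}\label{eq:B1}
S_2\ge S_1\ge\cM(\E\DL)/(4\pi).
\end{equation}
Write $\E\DL=\sum_{i\le n}\epsilon_is_io_io_i^T$, with signs $\epsilon_i$, singular values $s_i$, and an orthonormal basis $(o_i)$. In Lemma~\ref{lem:host} choose
\[
Pf=\sum_i\langle f,\sqrt2\cos(\pi i\,\cdot)\rangle o_i,\qquad t_j=\frac j{n+1},\qquad q_j=\sqrt{\frac2{n+1}}\sum_i\epsilon_i\sin(\pi it_j)o_i .
\]
The $q_j$ are orthonormal because the discrete sine transform is orthogonal. Also $P\one_{[0,t]}=\sum_i\sqrt2\sin(\pi it)o_i/(\pi i)$. The $n$ entries of $\Psi(\E\DL)$ therefore sum to $\sqrt{n+1}\,\cM(\E\DL)/\pi$. Thus $\E\|\Psi(\DL)\|\ge\|\Psi(\E\DL)\|\ge\cM(\E\DL)/\pi$.
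\end{proof}

\begin{lemma}\label{lem:diag}
Let $u_1\ge\dots\ge u_n\ge0$. There is $z\in\R^n$ with $\sum_iu_i|z_i|\ge\cT(u)/18$ such that, for every law of $\xi$ and $q=1,2$,
\[
S_q\ge\tfrac14(\E\|Y\|^q)^{1/q},\qquad\text{where }Y=(\DL_{ii}\,z_i)_{i=1}^n .
\]
\end{lemma}
\begin{proof}
Let $(t_i)=(\frac12,\frac14,\frac34,\frac18,\dots)$ be the van der Corput sequence, obtained by reflecting the binary digits of $i$ in the binary point. Define $U:L^2[0,1]\to\R^n$ by $(Uf)_i=u_i\int_0^{t_i}f$. Put $u_i=0$ for $i>n$ and $r_j=(\sum_{i\ge j}u_i^2)^{1/2}$. We first bound the nuclear norm $\|U\|_*$ from below.

For a half-open dyadic interval $I$ of length $2^{-a}$, the indices with $t_i\in I$ form a residue class modulo $2^a$. By monotonicity,
\begin{equation}\label{eq:vdc}
\sum_{t_i\in I}u_i^2\ge\sum_{l\ge1}u_{l2^a}^2\ge2^{-a}r_{2^a}^2 .
\end{equation}
Consider the $2^a$ orthonormal Haar functions of level $a$. Their primitives are tents that are nonzero on disjoint intervals, so their images under $U$ are orthogonal. Each tent is at least $2^{-a/2}/4$ on two dyadic intervals of length $2^{-a-2}$. By \eqref{eq:vdc}, each image has squared norm at least $4^{-a}r_{2^{a+2}}^2/32$. Hence $s_{2^a}(U)\ge2^{-a}r_{2^{a+2}}/6$, and
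\[
\|U\|_*\ge\frac12\sum_{a\ge0}2^as_{2^a}(U)\ge\frac1{12}\sum_{a\ge2}r_{2^a}.
\]
Odd indices have $t_i\ge1/2$, so also $\|U\|_*\ge\|U\one\|\ge r_1/3$. Therefore $\cT(u)\le\sum_{a\ge0}r_{2^a}\le18\|U\|_*$.

Let $P$ be the partial isometry in the polar decomposition of $U$, and put $z_i=(P\one_{[0,t_i]})_i$. Then $\sum_iu_iz_i=\mathrm{tr}(PU^*)=\|U\|_*$. For a sign vector $\epsilon$, let $\Psi_\epsilon$ be built from the contraction $\diag(\epsilon)P$, the points $t_j$ and the basis $q_j=\epsilon_je_j$. Its entries are
\[
\Psi_\epsilon(\DL)_j=\sum_i\epsilon_j\epsilon_i\,\DL_{ji}\,(P\one_{[0,t_j]})_i ,
\]
so its average over all $\epsilon$ is $Y$. By convexity, some fixed $\epsilon$ has $\E\|\Psi_\epsilon(\DL)\|^q\ge\E\|Y\|^q$. Apply Lemma~\ref{lem:host}.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{th:main}]
\emph{Mean square.} Apply Lemma~\ref{lem:diag} with $u_i=v_i\zeta_i$. Since $\zeta$ is admissible, Lemma~\ref{lem:seq} gives
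\[
\cV(v)^2=\sum_iu_i\zeta_i\le2\cT(u)\le36\sum_iv_i\zeta_i|z_i|\le36\,\cV(v)\Big(\sum_iv_iz_i^2\Big)^{1/2}.
\]
As $\E\|Y\|^2\ge\sum_iv_iz_i^2$, we get $S_2\ge\cV(v)/144$. Together with \eqref{eq:B1}, this proves \eqref{eq:rms}.

\emph{Mean: choice of weights.} Let $V^2=\sum_{i>k}v_i\zeta_i^2$, which is positive if $k<n$. Put
\[
g_i=1\quad(i\le k),\qquad g_i=\min\{1,\zeta_i/V\}\quad(i>k),\qquad u_i=v_ig_i .
\]
Then $u$ is nonincreasing, $\sum_iv_ig_i^2\le2$, and $\cT(u)\ge B_2$. We claim that
\begin{equation}\label{eq:nine}
B_2+B_3\le9\,\cT(u).
\end{equation}
This is clear if $k=n$, so let $k<n$. If $\zeta_{k+1}\le V$, then $\sum_{i>k}u_i\zeta_i=V$. Otherwise $g_i=1$ and $\zeta_i>V$ for all $i\le k+1$, while $v_1+\dots+v_{k+1}>1$. In both cases $V\le\sum_iu_i\zeta_i\le2\cT(u)$. If $k=0$, then $B_3=V$ and \eqref{eq:nine} follows.

If $k\ge1$, then $B_3^2=\sum_{j\ge1}v_{k+j}\zeta_j^2\le v_{k+1}\ell_k^2+V^2$. The vector of length $k$ with all entries $\ell_k/(2\sqrt k)$ is admissible, because $\ell_k\le\ell_j(1+\ln(k/j))\le2\ell_j\sqrt{k/j}$ for $j\le k$. The sum $s=v_1+\dots+v_k$ satisfies $s\ge kv_{k+1}$ and $2s\ge s+v_{k+1}>1$, so $s\ge\sqrt{kv_{k+1}/2}$. By Lemma~\ref{lem:seq}, $2B_2\ge s\ell_k/(2\sqrt k)$, and hence $\ell_k\sqrt{v_{k+1}}\le6B_2$. Thus $B_3\le6B_2+V\le8\cT(u)$, which proves \eqref{eq:nine}.

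\emph{Mean: the probabilistic estimate.} Take $z$ and $Y$ from Lemma~\ref{lem:diag} for this $u$. For $m=\{i,j\}$ put $y_m=\phi_m(z_ie_i+z_je_j)$ and $\gamma_m=\max\{g_i,g_j\}$. Then
\[
Y=\sum_m\xi_my_m,\qquad\sum_mw_m\gamma_m^2\le2,\qquad\gamma_m\|y_m\|\ge\frac{g_i|z_i|+g_j|z_j|}{\sqrt2}.
\]
Let $\eta=\xi-\xi'$, where $\xi'$ is an independent copy of $\xi$. The $\eta_m\in\{0,\pm1\}$ are independent and symmetric, with $\E\eta_m^2=2w_m$. For independent uniform signs $\epsilon_m$ and Euclidean vectors $x_m$, the Khintchine--Kahane inequality \cite{lo} states that $\E\|\sum\epsilon_mx_m\|\ge(\frac12\sum\|x_m\|^2)^{1/2}$. Using it conditionally on $(|\eta_m|)$, and then Cauchy--Schwarz with $\gamma_m\le1$, we get
\[
2\sqrt2\,\E\|Y\|\ge\sqrt2\,\E\Big\|\sum_m\eta_my_m\Big\|\ge\E\Big(\sum_m\eta_m^2\|y_m\|^2\Big)^{1/2}\ge\sum_m\E\,\frac{\eta_m^2\gamma_m\|y_m\|}{\big(1+\sum_{l\ne m}\eta_l^2\gamma_l^2\big)^{1/2}} .
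\]
By independence and Jensen's inequality, the last sum is at least $\frac2{\sqrt5}\sum_mw_m\gamma_m\|y_m\|$. Hence
\[
\E\|Y\|\ge\frac1{2\sqrt5}\sum_iu_i|z_i|\ge\frac{\cT(u)}{90},\qquad\text{so}\qquad S_1\ge\frac{\cT(u)}{360}.
\]
With \eqref{eq:B1} and \eqref{eq:nine}, this gives $B\le(4\pi+3240)S_1\le3300\,S_1$.
\end{proof}

\end{document}
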